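\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PR}{\textsc{PredictorRefine}}
\newcommand{\IR}{\textsc{ifRefinable}}
\newcommand{\NNC}{\textsc{NoNegCycle}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.94\linewidth}{#1}}\end{center}}

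\title{Two Predictors and a Logarithm:\\ The Threshold for Deterministic Predictor Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In predictor refinement, each of several calibrated predictors is to be made as fine as their combined information allows. For deterministic predictors, Tang and Zhang gave a polynomial-time algorithm for two inputs and proved $\NP$-hardness when the number of inputs grows with the instance. This leaves every fixed number $k\ge3$ of inputs undecided.

We strengthen both halves of their theorem. Deciding refinability is $\NP$-complete already for three predictors. On the other hand, any number of predictors can be maximally refined in time $2^{O(r)}$ times a polynomial, where the \emph{excess rank} $r$ is the dimension that the other inputs add to the span of the best two. On $n$ features, refinement therefore takes polynomial time whenever all but two of the predictors have $O(\log n)$ signals in total. The algorithm reduces the problem to mixed-integer programs with $r$ integer variables and applies a recent singly exponential solver. The logarithm cannot be replaced by any function in $\omega(\log n)$, even for three predictors, unless satisfiability of arbitrary Boolean formulas in $d$ variables can be decided in time $2^{\varepsilon d}$ times a polynomial for every $\varepsilon>0$.
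\end{abstract}

\section{Introduction}

A calibrated predictor reports the true average outcome on each group of features that it pools together. When several predictors pool the features differently, their reports may determine the averages on smaller groups. \citet{TZb} turned this observation into the \emph{predictor refinement} problem: subdivide the groups of every input predictor until the available information supports no further subdivision. They solved it in polynomial time when the outputs may be randomized. For deterministic predictors, they solved the bilateral case and proved the multilateral case $\NP$-hard, using $n/2+1$ predictors on $n$ features. We study what lies between these two cases.

\xhdr{Example: a third platform joins}
Three platforms predict the click-through rate of one ad on four equally common user types A, B, C, and D.
\begin{itemize}
\item $f_1$ predicts $0.2$ on $\{\mathrm A,\mathrm B\}$ and $0.7$ on $\{\mathrm C,\mathrm D\}$.
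\item $f_2$ predicts $0.3$ on $\{\mathrm A,\mathrm C\}$ and $0.6$ on $\{\mathrm B,\mathrm D\}$.
\item $f_3$ predicts $0.5$ on $\{\mathrm A,\mathrm D\}$ and $0.4$ on $\{\mathrm B,\mathrm C\}$.
\end{itemize}
No two platforms can refine each other's predictors. Together, the three learn that Type A has rate $0.2+0.3-0.4=0.1$, and then they learn all the other rates. Thus a third participant with only two signals can enable refinements that no bilateral exchange finds. This raises the following questions.
\begin{quote}
How many participants does it take to make deterministic refinement hard? How much information can be added to a bilateral exchange while keeping it tractable?
\end{quote}

\subsection{Setting up the Stage}

\xhdr{Predictors as partitions}
A deterministic predictor partitions the features into cells, one for each signal. The indicator vectors of all input cells span a subspace $V$, and the average outcome on a set can be computed whenever its indicator lies in $V$. To refine a cell, one must find a nontrivial $0$-$1$ vector of $V$ supported inside it.

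\xhdr{Measuring the information beyond two predictors}
Choose two inputs whose cells span a subspace $U$ of the largest dimension. We call $r=\dim V-\dim U$ the \emph{excess rank}. Bilateral instances have $r=0$, and the example has $r=1$. If two platforms with arbitrarily fine predictors are joined by agents with coarse ones, then $r$ is at most the total number of signals held by the agents.

\subsection{Results and Techniques}

Our main result improves both parts of Theorem~1.1 of \citet{TZb}.

\begin{theorem}[informal]
For deterministic input and output predictors on $n$ features:
\begin{itemize}
\item Deciding refinability is $\NP$-complete for every fixed number $k\ge3$ of inputs.
\item With any number of inputs, refinement can be solved in time $2^{O(r)}$ times a polynomial. In particular, it takes polynomial time if $r=O(\log n)$.
\item Let $\rho(n)=\omega(\log n)$. A polynomial-time algorithm for three inputs, one of which has at most $\rho(n)$ signals, would decide satisfiability of Boolean formulas in $d$ variables in time $2^{\varepsilon d}$ times a polynomial, for every $\varepsilon>0$.
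\end{itemize}
\end{theorem}

The formal statements are Corollary~\ref{cor:hard} and Theorem~\ref{thm:alg}. We also show that three predictors capture the whole problem: every instance of excess rank $r$ reduces to three-predictor instances in which one predictor has at most $r+2$ signals (Proposition~\ref{prop:universal}).

\xhdr{Hardness with three predictors}
We arrange the features in chains, and let two predictors pair up consecutive features in the two possible ways. Membership in $V$ then depends only on the alternating sum along each chain. Each cell of the remaining predictor acts as a variable, and its coefficient in a chain is the signed number of features that it has there. Constraints and auxiliary vertex potentials thus cost only features, while each variable costs one signal. This lets us encode a formula of any size and depth in $d$ variables with $d+5$ signals.

\xhdr{Refinement with small excess rank}
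One might try to guess the coefficients of the $r$ additional vectors, but these need not be integers. If the example is extended to a cycle of $2m$ features, with the third predictor separating odd from even positions, then isolating one feature requires the coefficient $1/m$. We instead compute the lattice formed by the integer vectors of $V$ modulo $U$, which has rank $r$. Once a point of this lattice is fixed, what remains is a system of difference constraints, and a real solution of it can be rounded down. Splitting a cell therefore reduces to mixed-integer programs with $r$ integer variables.

\subsection{Further Related Work}

The model, the span criterion for constructibility, and the overlap graph of two partitions are taken from \citet{TZb}. In a companion paper, \citet{TZa} compare predictors by the Blackwell order. They prove that finding a deterministic refinement is $\NP$-hard with two inputs, and that minimizing its Brier loss admits no PTAS unless $\mathsf P=\NP$. One of their two inputs is randomized and encodes a subset-sum instance, whereas all of our inputs are partitions. In statistical databases, \citet{Mal} used a graph of categories to derive finer tables from two summaries of the same data.

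In integer programming, using total unimodularity to dispense with most integrality constraints is an established technique; see \citet{BHWZ} and \citet{PSW}. Our algorithm follows this approach, and our contribution is to identify the $r$ integer coordinates that refinement needs. We use mixed-integer programming as a black box. \citet{Len} solved it in polynomial time for a fixed number of integer variables, \citet{RR} obtained the factor $(\log 2r)^{O(r)}$ for pure integer programs, and a recent preprint \citep{MILP} obtains $2^{O(r)}$ for mixed ones. Only the singly exponential bound in Theorem~\ref{thm:alg}, and hence the logarithmic range, depends on that preprint.

Our three-predictor simulation is similar in spirit to the universality of three-way transportation polytopes \citep{DO}, although the problem and the construction differ. The representation of formulas by series--parallel networks goes back to \citet{Sha}. We state our lower bounds as reductions from general formula satisfiability. They do not use the Exponential Time Hypothesis, of which a refutation has been announced \citep{OAI}.

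\section{Preliminary}

We use the deterministic model of \citet[Section~4]{TZb}. The features $i\in[n]$ have known positive probabilities $\lambda_i$ and unknown Bayes probabilities $q_i\in[0,1]$. A \emph{predictor} $f$ is a partition $\Pi_f$ of $[n]$ into cells, one per signal, together with the prediction
\[
\mu(C)=\frac{\sum_{i\in C}\lambda_iq_i}{\lambda(C)},\qquad \lambda(C)=\sum\nolimits_{i\in C}\lambda_i,
\]
on each cell $C$. Different cells may have equal predictions. An instance consists of $\lambda$ and predictors $f_1,\dots,f_k$, with partitions $\Pi_1,\dots,\Pi_k$. All data are rational, and $L$ is their encoding length.

\xhdr{Constructibility and dominance}
Let $V\subseteq\R^n$ be the span of the indicators $\one_C$ of all input cells. A set $S$ is \emph{observable} if $\one_S\in V$. For a nonempty observable set, solving $\one_S=\sum_C\xi_C\one_C$ over the input cells gives
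\begin{equation}\label{eq:prediction}
\mu(S)=\frac{1}{\lambda(S)}\sum\nolimits_C\xi_C\,\lambda(C)\,\mu(C).
\end{equation}
A predictor is \emph{constructible} if all its cells are observable, and $g$ \emph{dominates} $f$, written $g\succ f$, if $\Pi_g$ strictly refines $\Pi_f$. These agree with the general definitions by Corollary~3.4 and Lemma~4.1 of \citet{TZb}. A constructible predictor is \emph{undominated} if no constructible predictor dominates it.

\mybox{\textbf{Input:} $\lambda$ and deterministic predictors $f_1,\dots,f_k$.\\[3pt]
\PR: for each $j$, return an undominated constructible $g_j\succ f_j$ if there is one, and return $f_j$ otherwise.\\[3pt]
\IR: decide whether there is an undominated constructible $g\succ f_1$.}

\xhdr{Splits}
A \emph{split} of an observable set $C$ is a nonempty observable $S\subsetneq C$. Its complement $C\setminus S$ is then a split too. Hence a constructible predictor is undominated exactly when none of its cells has a split, and splitting cells until this holds solves \PR. In particular, \IR{} has answer yes exactly when some cell of $f_1$ has a split. A split can be verified by Gaussian elimination, so \IR{} is in $\NP$. Any algorithm for \PR{} also decides \IR.

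\section{Observable Linear Information Beyond Two Predictors}

This section develops our two tools. The first describes the integer vectors of $V$ with few integer coordinates. The second builds three predictors with a prescribed space $V$.

\subsection{Representing Observable Vectors via Excess Rank}

\begin{definition}[Excess rank]
For $a,b\in[k]$, let $U_{ab}$ be the span of the indicators of the cells of $\Pi_a$ and $\Pi_b$. The \emph{excess rank} is $r=\dim V-\max_{a,b}\dim U_{ab}$.
\end{definition}

The excess rank and a maximizing pair can be computed in polynomial time. The cell indicators of each predictor sum to the all-ones vector, which lies in every $U_{ab}$. Thus every pair $a,b$ satisfies
\begin{equation}\label{eq:rank}
r\le\sum\nolimits_{j\notin\{a,b\}}\bigl(|\Pi_j|-1\bigr).
\end{equation}

Fix a maximizing pair and put $U=U_{ab}$. The \emph{overlap graph} $G$ is the directed multigraph on $\Pi_a\sqcup\Pi_b$ in which feature $i$ is an arc from its cell in $\Pi_a$ to its cell in $\Pi_b$. A \emph{potential} $\pi$ assigns a real number to each vertex. Define $\partial\pi\in\R^n$ by $(\partial\pi)_i=\pi_u-\pi_v$ when $i$ runs from $u$ to $v$. Then $U$ is exactly the image of $\partial$.

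\begin{lemma}\label{lem:lattice}
In polynomial time one can compute a matrix $B\in\Z^{n\times r}$, with columns in $V$, such that every $x\in V\cap\Z^n$ equals $By+\partial\pi$ for some $y\in\Z^r$ and some potential $\pi$.
\end{lemma}

\begin{proof}
Ignoring directions, choose a spanning tree in each component of $G$, and let $F\subseteq[n]$ be the set of tree arcs. Given $x\in\R^n$, assign potential zero to one root per tree and propagate along the trees. This produces $\pi$ such that $\partial\pi$ agrees with $x$ on $F$, and $\pi$ is integral if $x$ is. Moreover, if $\partial\pi$ vanishes on $F$, then $\pi$ is constant on each component, so $\partial\pi=0$. Therefore
\[
V=U\oplus V_F,\qquad\text{where } V_F=\{x\in V: x_i=0\text{ for all }i\in F\},
\]
and $\dim V_F=r$.

Gaussian elimination gives an integer matrix with kernel $V_F$. A basis of the lattice of integer solutions of a homogeneous integer system can be found in polynomial time through the Hermite normal form (\citealp{KB}; \citealp[Section~5.3]{Sch}). Let the columns of $B$ be such a basis of $V_F\cap\Z^n$. If $x\in V\cap\Z^n$ and $\pi$ is the integral potential above, then $x-\partial\pi\in V_F\cap\Z^n$. It therefore equals $By$ for some $y\in\Z^r$.
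\end{proof}

\begin{proposition}\label{prop:mip}
Let $\underline x,\overline x\in\Z^n$. There is an $x\in V\cap\Z^n$ with $\underline x\le x\le\overline x$ if and only if the program
\begin{equation}\label{eq:mip}
\text{find } y\in\Z^r \text{ and a real potential }\pi\qquad\text{such that}\qquad \underline x\le By+\partial\pi\le\overline x
\end{equation}
is feasible. Any solution of \eqref{eq:mip} yields such a vector, namely $x=By+\partial\lfloor\pi\rfloor$.
\end{proposition}

\begin{proof}
The forward direction is Lemma~\ref{lem:lattice}. Conversely, fix a solution. Since $By$ is integral, each inequality in \eqref{eq:mip} has the form $\pi_u\le\pi_v+t$ for two vertices $u,v$ and an integer $t$. This implies $\lfloor\pi_u\rfloor\le\lfloor\pi_v\rfloor+t$. Hence $By+\partial\lfloor\pi\rfloor$ satisfies the same bounds, and it is an integer vector of $V$.
\end{proof}

\subsection{Realizing Linear Systems with Three Predictors}

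Let $J$ be a finite set of \emph{labels}, and let $H$ be a directed multigraph with vertex set $W$, possibly with loops. To each arc $e$ attach a \emph{chain}: a sequence of new features of positive even length, each carrying a label in $J$. Features in odd positions have sign $+1$, and those in even positions have sign $-1$. Let $\sigma_e$ be the vector of these signs, extended by zero to all other chains. The \emph{profile} of the chain is the vector $\gamma_e\in\Z^J$ whose entry $\gamma_e(c)$ is the sum of the signs of its features labeled $c$. The entries of a profile sum to zero.

Conversely, any nonzero $\gamma\in\Z^J$ with zero sum is the profile of a \emph{reduced chain}. Take $|\gamma(c)|$ features with label $c$ and with the sign of $\gamma(c)$, and list positive and negative features alternately. We write $\delta_c$ for the unit vector of label $c$.

The chains define three predictors, where empty cells are omitted.
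\begin{itemize}
\item The cells of $f_1$ are the sets $Z_c$ of all features labeled $c$, for $c\in J$.
\item The predictor $f_2$ pairs positions $(2,3),(4,5),\dots$ of each chain. For a loop, it also pairs the first and last features. For an arc from $u$ to $v\ne u$, the first feature goes into a cell $Q_u$ and the last into a cell $Q_v$. There is one such cell $Q_w$ for each vertex $w$.
\item The predictor $f_3$ pairs positions $(1,2),(3,4),\dots$ of each chain.
\end{itemize}
We use the uniform feature distribution and set all Bayes probabilities, and hence all predictions, to $1/2$.

\begin{lemma}[Chain equations]\label{lem:chain}
A vector $x$ lies in the span of the cells of $f_1,f_2,f_3$ if and only if there are $\alpha\in\R^J$ and $\pi\in\R^W$ with
\begin{equation}\label{eq:chain}
\sigma_e\cdot x=\gamma_e\cdot\alpha+\pi_u-\pi_v\qquad\text{for every arc $e$ from $u$ to $v$}.
\end{equation}
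Adding the same constant to all entries of $\alpha$ preserves \eqref{eq:chain}.
\end{lemma}

\begin{proof}
Put $z(\alpha,\pi)=\sum_c\alpha_c\one_{Z_c}+\sum_w\pi_w\one_{Q_w}$. By construction, $\sigma_e\cdot z(\alpha,\pi)$ is the right-hand side of \eqref{eq:chain}, for loops as well as other arcs. Every cell other than the $Z_c$ and $Q_w$ is a pair of features of opposite signs in one chain, so its indicator is orthogonal to every $\sigma_e$. This proves that each vector in the span satisfies \eqref{eq:chain}.

Conversely, suppose \eqref{eq:chain} holds. Then $x-z(\alpha,\pi)$ is orthogonal to every $\sigma_e$. On a chain of length $m$, the $m-1$ pairs of consecutive features are cells of $f_2$ or $f_3$. Their indicators are linearly independent, so they span all vectors on that chain orthogonal to $\sigma_e$. Thus $x-z(\alpha,\pi)$ lies in the span, and so does $x$. The last claim holds because profiles sum to zero.
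\end{proof}

\begin{proposition}[Three predictors are universal]\label{prop:universal}
An instance of \PR{} with any number of inputs and excess rank $r$ can be solved in polynomial time with one oracle call per input cell. Each call is a three-predictor instance of \PR{} whose first predictor has at most $r+2$ signals.
\end{proposition}

\begin{proof}
Choose input cell indicators $w_1,\dots,w_r$ that span $V$ together with $U$, and fix an input cell $C$. Take $H=G$ and $J=\{\star,\circ\}\cup[r]$. Give the arc of feature $i$ the reduced chain with profile
\[
\one_C(i)\,(\delta_\star-\delta_\circ)+\sum\nolimits_{j=1}^r w_j(i)\,(\delta_j-\delta_\circ).
\]
If this vector is zero, use two features labeled $\circ$ instead. The cell $Z_\star$ has exactly one feature, of positive sign, for each $i\in C$, so we identify it with $C$. Apply Lemma~\ref{lem:chain} with $\alpha_\circ=0$. A set $S\subseteq Z_\star$ is observable in the new instance exactly when
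\[
\one_S=\alpha_\star\one_C+\sum\nolimits_{j=1}^r\alpha_jw_j+\partial\pi
\]
holds in $\R^n$ for some $\alpha$ and $\pi$. Since $\one_C\in V$, this says that $\one_S\in V$. The oracle's output for the first predictor therefore partitions $C$ into observable sets without splits. Do this for every input cell, and compute the predictions by \eqref{eq:prediction}.
\end{proof}

\section{Hardness and Efficient Algorithms for Multilateral Refinement}\label{sec:main}

\subsection{Hardness for Solving \PR{} with $k=3$}

We reduce from the following problem, which contains both formula satisfiability and bounded integer programming with unary data, without additional variables.

\mybox{\NNC:\\
\textbf{Input:} a directed multigraph, possibly with loops, an integer $\Delta\ge1$, and for each arc $e$ a length $\ell_e(y)=\sum_{j=0}^d\ell_{e,j}\,y_j$ with integer coefficients. All numbers are written in unary.\\
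\textbf{Question:} is there a $y$ with $y_0=1$ and $y_1,\dots,y_d\in\{0,\dots,\Delta\}$ for which no directed cycle has negative length?}

\begin{theorem}\label{thm:reduction}
There is a polynomial-time many-one reduction from \NNC{} to \IR{} with three predictors, in which $f_1$ has $d+5$ signals and hence $r\le d+4$. If all arcs are loops, then every cell of $f_2$ and $f_3$ has exactly two features. The instance can be padded with any even number of features without changing these properties or the answer.
\end{theorem}

Below, $\varphi$ denotes a formula over $\wedge,\vee,\neg$ with $d$ variables and length $|\varphi|$.

\begin{corollary}\label{cor:hard}
The following hold for \IR. The lower bounds therefore also hold for \PR.
\begin{enumerate}
\item[(i)] For all fixed $k\ge3$ and $\varepsilon>0$, the problem is $\NP$-complete, even if $f_1$ has at most $n^\varepsilon$ signals and every cell of every other input has two features.
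\item[(ii)] Suppose that $\rho(n)/\log n\to\infty$, and that three-predictor instances with $|\Pi_1|\le\rho(n)$ can be decided in polynomial time. Then there is a constant $\kappa$ such that, for every $\varepsilon>0$, formula satisfiability can be decided in time $O(2^{\varepsilon d}|\varphi|^\kappa)$.
\item[(iii)] If three-predictor instances can be decided in time $\beta^r\poly(L)$ for a constant $\beta>1$, then formula satisfiability can be decided in time $\beta^d\poly(|\varphi|)$.
\end{enumerate}
\end{corollary}

The conclusion of (ii) would, for example, let us detect cliques of every fixed size $t$ in $N$-vertex graphs in time $O_t(N^{\kappa'})$, with $\kappa'$ independent of $t$. Indeed, such a clique is described by a formula of length $O(t^2N^2\log N)$ in $t\lceil\log_2N\rceil$ variables, and we may take $\varepsilon=1/t$.

In the reduction, one cell $Z_\star$ of $f_1$ holds the slack of every arc. Lemma~\ref{lem:star} shows that this cell has a split exactly when the answer to \NNC{} is yes. We also add redundant arcs, so that each other cell is avoided by enough chains to determine all the remaining unknowns. Lemma~\ref{lem:other} uses these to show that no other cell has a split. The corollary is proved in Appendix~\ref{app}.

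\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We first modify the graph in three steps.
\begin{enumerate}
\item Delete every arc that lies on no directed cycle.
\item Introduce a variable $y_{d+1}$ and a new vertex. At this vertex add loops of lengths
\[
0,\qquad y_j\ \ (0\le j\le d+1),\qquad \Delta y_0-y_j\ \ (1\le j\le d),\qquad \pm(y_0-y_{d+1}).
\]
Call the new loop of length $0$ the \emph{zero loop}, and the new loop of length $y_j$ the \emph{$j$-loop}.
\item Let $D=\Delta\cdot\max_e\sum_j|\ell_{e,j}|$, taken over the arcs now present. Parallel to each of these arcs that is not a loop, add two \emph{guard arcs}, of lengths $Dy_0$ and $Dy_{d+1}$.
\end{enumerate}
Every arc of the modified graph lies on a directed cycle. Let $W$ be its vertex set. Give the zero loop and the $0$-loop capacity $p_e=1$, and give every other arc capacity $p_e=|W|D$.

\xhdr{The three predictors}
Use the labels $J=\{\star,\circ,\bullet\}\cup\{0,\dots,d+1\}$, and call $\circ$ and $\bullet$ the \emph{fillers}. Replace each arc $e$ by two copies $(e,o)$, one for each filler $o$. Give $(e,o)$ the reduced chain with profile
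\[
\gamma_{e,o}=p_e(\delta_\star-\delta_o)+\sum\nolimits_{j=0}^{d+1}\ell_{e,j}(\delta_j-\delta_o).
\]
This chain has exactly $p_e$ features in $Z_\star$, all of positive sign. Finally, add one or more \emph{tie loops}, each carrying the two-feature chain with profile $\delta_\circ-\delta_\bullet$. The number of tie loops is arbitrary, which provides the padding.

Let $f_1,f_2,f_3$ be the predictors defined by these chains. The input is unary, so the construction takes polynomial time. Every label occurs, so $|\Pi_1|=d+5$, and \eqref{eq:rank} gives $r\le d+4$. If all original arcs are loops, then so are all the new ones, and every cell of $f_2$ and $f_3$ is a pair.

\begin{lemma}\label{lem:star}
The cell $Z_\star$ has a split if and only if the answer to \NNC{} is yes.
\end{lemma}

\begin{proof}
Let $y$ be a solution, and set $y_{d+1}=1$. The new loops have nonnegative lengths. Every arc has length at most $D$ in absolute value, and the guard arcs have length exactly $D$. A guard arc is thus no shorter than the arc it copies, and the modified graph has no negative cycle.

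Let $\pi_v$ be the least length of a directed path ending at $v$, allowing the path with no arcs. Then $\pi_v$ is an integer in $[-(|W|-1)D,0]$, and $\pi_v\le\pi_u+\ell_e(y)$ for every arc $e$ from $u$ to $v$. The slack
\[
s_e=\ell_e(y)+\pi_u-\pi_v
\]
is therefore an integer in $[0,|W|D]$. It equals $0$ on the zero loop and $1$ on the $0$-loop, so $s_e\le p_e$ for every $e$. Form $S$ by taking $s_e$ features of $Z_\star$ from each chain $(e,o)$. Then $\one_S$ satisfies \eqref{eq:chain} with $\alpha_j=y_j$ and $\alpha_\star=\alpha_\circ=\alpha_\bullet=0$. The $0$-loop shows that $S\ne\emptyset$, and the zero loop shows that $S\ne Z_\star$. Hence $S$ is a split.

Conversely, let $S$ be a split of $Z_\star$. The $\circ$-chain of the zero loop contains a single feature $i_0$ of $Z_\star$. Replacing $S$ by $Z_\star\setminus S$ if necessary, assume $i_0\notin S$. Take $\alpha,\pi$ satisfying \eqref{eq:chain} for $\one_S$. A tie loop gives $\alpha_\circ=\alpha_\bullet$, and we shift $\alpha$ to make both zero. The $\circ$-chain of the zero loop then gives $\alpha_\star=0$. With $y_j=\alpha_j$, the chain equations become
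\begin{equation}\label{eq:count}
|S\cap\text{chain}(e,o)|=\ell_e(y)+\pi_u-\pi_v.
\end{equation}
The left-hand side is an integer in $[0,p_e]$. Applying this to the loops of step~2 shows that every $y_j$ is a nonnegative integer, that $y_{d+1}=y_0\in\{0,1\}$, and that $y_j\le\Delta y_0$ for $j\in[d]$.

Summing \eqref{eq:count} around a directed cycle cancels the potentials. The length of the cycle thus equals the number of features of $S$ on its $o$-chains, for either filler $o$. If $y_0=0$, then $y=0$ and every cycle has length zero. Since every arc lies on a cycle, this would force $S=\emptyset$. Hence $y_0=1$. All cycle lengths are nonnegative, so $(y_0,\dots,y_d)$ is a solution.
\end{proof}

\begin{lemma}\label{lem:other}
No cell $Z_c$ with $c\ne\star$ has a split.
\end{lemma}

\begin{proof}
Let $S\subseteq Z_c$ be observable, and take $\alpha,\pi$ satisfying \eqref{eq:chain} for $\one_S$. Choose a filler $o\ne c$ and shift $\alpha$ so that $\alpha_o=0$. The left-hand side of \eqref{eq:chain} vanishes on every chain that avoids $Z_c$.

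The $o$-chain of the zero loop avoids $Z_c$, so $\alpha_\star=0$. For each variable index $j\ne c$, the $o$-chain of the $j$-loop also avoids $Z_c$, so $\alpha_j=0$. The second filler is either $c$ itself, or a tie loop shows that its entry of $\alpha$ is zero. Thus $\alpha=\alpha_c\delta_c$.

Next consider an arc from $u$ to $v\neq u$. There are guard arcs from $u$ to $v$ of lengths $Dy_0$ and $Dy_{d+1}$, and the $o$-chain of at least one of them avoids $Z_c$. Its equation gives $\pi_u=\pi_v$. So all potential differences in \eqref{eq:chain} vanish. Because the chains are reduced, every chain $P$ now satisfies
\[
|S\cap P|=\alpha_c\,|Z_c\cap P|.
\]
Some chain has exactly one feature in $Z_c$: a chain of the $c$-loop if $c$ is a variable index, and a tie loop if $c$ is a filler. Hence $\alpha_c\in\{0,1\}$, and $S$ is $\emptyset$ or $Z_c$.
\end{proof}

By the two lemmas, some cell of $f_1$ has a split exactly when the answer to \NNC{} is yes. This proves the theorem.
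\end{proof}

\begin{remark}[The refinement can matter a great deal]
Let $i_1$ be the feature of $Z_\star$ on the $\circ$-chain of the $0$-loop. By the proof of Lemma~\ref{lem:star}, every split contains exactly one of $i_0$ and $i_1$. Give these two features probability $(1-2^{-n})/2$ each, with Bayes probabilities $0$ and $1$. Spread the remaining mass evenly over the other features, keep their Bayes probabilities at $1/2$, and recompute the input predictions. Then $f_1$ has Brier loss $1/4$. Every strict constructible refinement separates $i_0$ from $i_1$. Its loss is at most $2^{-n}$, since predicting $0$ and $1$ on their two cells achieves this, and calibrated predictions do no worse. So with three deterministic inputs, it is $\NP$-hard to tell whether the best loss attainable by refining $f_1$ is $1/4$ or at most $2^{-n}$.
\end{remark}

\subsection{Efficient Algorithm for Solving \PR{} with Small Excess Rank}

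\begin{theorem}\label{thm:alg}
For any number of inputs, \PR{} can be solved deterministically in time $2^{O(r)}\poly(L)$. The running time is polynomial when $r=O(\log n)$, and in particular when all but two of the inputs have $O(\log n)$ signals in total.
\end{theorem}

The case $r=0$ contains the bilateral theorem of \citet[Theorem~4.7]{TZb}. The algorithm looks for a split by prescribing one feature inside it and one outside it, which turns the search into program \eqref{eq:mip}. We solve that program with the following result.

\begin{theorem}[\citealp{MILP}]\label{thm:milp}
There is a deterministic algorithm that, given a rational mixed-integer linear program of encoding length $N$ with $r$ integer variables and any number of real variables, finds a feasible point or reports that none exists in time $2^{O(r)}\poly(N)$.
\end{theorem}

\mybox{\textbf{Algorithm 1: Refinement by excess rank.}\\[3pt]
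Compute a maximizing pair $a,b$, its overlap graph, and the matrix $B$ of Lemma~\ref{lem:lattice}. For each $j\in[k]$, put the cells of $\Pi_j$ in a queue, and repeat the following until the queue is empty.
\begin{enumerate}
\item Remove a set $C$ from the queue and fix any $i\in C$.
\item For each $i'\in C\setminus\{i\}$, solve \eqref{eq:mip} with $\underline x=\one_{\{i'\}}$ and $\overline x=\one_{C\setminus\{i\}}$.
\item If some program has a solution $(y,\pi)$, let $S$ be the support of $By+\partial\lfloor\pi\rfloor$, and put $S$ and $C\setminus S$ in the queue. Otherwise make $C$ a cell of $g_j$, with prediction \eqref{eq:prediction}.
\end{enumerate}
Return $g_1,\dots,g_k$.}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Suppose that $C$ is observable. If a program in step~2 is feasible, then by Proposition~\ref{prop:mip} the vector in step~3 is a $0$-$1$ vector of $V$. Its support satisfies $i'\in S\subseteq C\setminus\{i\}$, so $S$ is a split. Conversely, suppose that $C$ has a split $S$. After complementing within $C$, we may assume $i\notin S$. Then the program for any $i'\in S$ is feasible, again by Proposition~\ref{prop:mip}.

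By induction, the queued and finished sets always form a partition into observable sets that refines $\Pi_j$. A set is finished only if it has no split, so $g_j$ is constructible and undominated. If a split was made, then $g_j\succ f_j$. Otherwise $g_j=f_j$, and no constructible predictor dominates $f_j$. The output is therefore correct.

For each $j$, the sets examined form a binary forest with at most $n$ leaves, so there are fewer than $2n$ of them. The algorithm thus solves at most $2kn^2$ programs. All of them use the same polynomial-size matrix $B$, have $0$-$1$ bounds, and have $r$ integer variables. Theorem~\ref{thm:milp} gives the running time, as all other steps are polynomial. The last assertion follows from \eqref{eq:rank}.
\end{proof}

\begin{remark}
Replacing Theorem~\ref{thm:milp} by the classical mixed-integer algorithm of \citet[Section~5]{Len} already gives polynomial time for every fixed $r$.
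\end{remark}

\begin{thebibliography}{99}

\bibitem[{arXiv:2612.22721}(2026)]{MILP}
\emph{Integer Programming in Deterministic Singly Exponential Time}. Preprint arXiv:2612.22721, December 2026.

\bibitem[Bader et~al.(2018)]{BHWZ}
J.~Bader, R.~Hildebrand, R.~Weismantel, and R.~Zenklusen. Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. \emph{Mathematical Programming}, 169, 2018. arXiv:1508.02940.

\bibitem[De~Loera and Onn(2006)]{DO}
J.~A. De~Loera and S.~Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization}, 17(3), 2006.

\bibitem[Kannan and Bachem(1979)]{KB}
R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM Journal on Computing}, 8(4), 1979.

\bibitem[Lenstra(1983)]{Len}
H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research}, 8(4), 1983.

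\bibitem[Malvestuto(1988)]{Mal}
F.~M. Malvestuto. The derivation problem for summary data. In \emph{Proceedings of ACM SIGMOD}, 1988.

\bibitem[OpenAI(2026)]{OAI}
OpenAI. The exponential time hypothesis is false. As cited in A.~Dhar, T.~Randolph, and K.~W\k{e}grzycki, \emph{Integer programming with polyhedral constraints on the image}, arXiv:2611.17311, 2026.

\bibitem[Paat et~al.(2019)]{PSW}
J.~Paat, M.~Schl\"oter, and R.~Weismantel. The integrality number of an integer program. arXiv:1904.06874, 2019.

\bibitem[Reis and Rothvoss(2023)]{RR}
V.~Reis and T.~Rothvoss. The subspace flatness conjecture and faster integer programming. In \emph{Proceedings of FOCS}, 2023. arXiv:2303.14605.

\bibitem[Schrijver(1986)]{Sch}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Shannon(1938)]{Sha}
C.~E. Shannon. A symbolic analysis of relay and switching circuits. \emph{Transactions of the AIEE}, 57, 1938.

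\bibitem[Tang and Zhang(2026a)]{TZa}
W.~Tang and H.~Zhang. Algorithmic expert aggregation. arXiv:2607.08744, 2026.

\bibitem[Tang and Zhang(2026b)]{TZb}
W.~Tang and H.~Zhang. Refinement as a service: Algorithmic predictor refinement. In \emph{NeurIPS}, 2026. arXiv:2610.11415.

\end{thebibliography}

\appendix
\section{Missing Proofs in Section~\ref{sec:main}}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Take $\Delta=1$. Represent the $j$th Boolean variable by $y_j$ and its negation by $y_0-y_j$. When $y_0=1$, each of these forms equals the truth value of its literal.

\medskip\noindent\emph{Proof of (i).}
Given a 3-CNF formula, create one loop per clause, whose length is the sum of the forms of its literals minus $y_0$. This length is nonnegative exactly when the clause is satisfied. Apply Theorem~\ref{thm:reduction}, pad until $n\ge(d+5)^{1/\varepsilon}$, and add $k-3$ copies of $f_3$, which leave $V$ unchanged. This is a polynomial-time reduction from 3-SAT to instances of the stated form. Membership in $\NP$ was shown in Section~2.

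\medskip\noindent\emph{Encoding a general formula.}
Push all negations of $\varphi$ to the leaves, and build an acyclic network with a source and a sink recursively. A literal becomes a single arc whose length is its form. A disjunction joins the networks of its arguments in series, and a conjunction joins them in parallel. The distance from source to sink is the sum of the distances in the first case and their minimum in the second. By induction, it is $0$ under a falsifying assignment and at least $1$ under a satisfying one.

Add an arc of length $-y_0$ from the sink to the source. The directed cycles are exactly the source--sink paths closed by this arc. Hence an assignment leaves no negative cycle if and only if it satisfies $\varphi$. By Theorem~\ref{thm:reduction}, we obtain in polynomial time a three-predictor instance, with $|\Pi_1|=d+5$ and $r\le d+4$, that is refinable exactly when $\varphi$ is satisfiable. This proves (iii).

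\medskip\noindent\emph{Proof of (ii).}
Our instances have encoding length polynomial in $n$. Choose a constant $\kappa_0$ such that those with $|\Pi_1|\le\rho(n)$ can be written down and decided in time $O(n^{\kappa_0})$. Fix $\varepsilon>0$, and pad the instance for $\varphi$ just until $n\ge2^{\varepsilon d/\kappa_0}$. If $d$ exceeds a constant depending on $\varepsilon$, then
\[
\rho(n)\ge\frac{2\kappa_0}{\varepsilon}\log_2n\ge2d\ge d+5,
\]
so the assumed algorithm applies. Since $n\le2^{\varepsilon d/\kappa_0}+\poly(|\varphi|)$, the total time is $O(2^{\varepsilon d}|\varphi|^\kappa)$ for a constant $\kappa$ independent of $\varepsilon$. For the finitely many smaller values of $d$, try all assignments.
\end{proof}

\end{document}
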